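\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newcommand{\re}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\epsilon}
\newcommand{\sig}{\sigma}
\newcommand{\Sig}{\Sigma}
\newcommand{\lmd}{\lambda}
\newcommand{\dt}{\delta}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Sign Constraints for Positive Maps and Separable Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The semidefinite relaxations of Nie and Zhang for positive maps and separable matrices contain two linear inequalities, which fix the signs of unit vectors $x\in\re^p$ and $y\in\re^q$. They were added for computational reasons. We ask whether they also change the strength of the relaxations, and show that they can save arbitrarily many levels. The order three relaxation with these inequalities is implied by no relaxation without them if and only if $\min(p,q)\ge 3$. In that case it rejects matrices that pass any prescribed level of the Doherty--Parrilo--Spedalieri hierarchy. There is a single positive map for which it is exact, while no relaxation without the inequalities is, if and only if $\min(p,q)\ge 4$. Its largest gain over the $k$th relaxation without them has order exactly $k^{-4}$ for fixed $p,q\ge 3$, and is $O(k^{-3}\log^3k)$ uniformly in $p$ and $q$.
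\end{abstract}

\maketitle

\section{Introduction}

Let $\mc{S}^p$ be the space of real symmetric matrices of order $p$, and let $\mathscr{K}^{p,q}$ be the span of the Kronecker products of matrices in $\mc{S}^p$ with matrices in $\mc{S}^q$. The {\it bi-sphere} is the set
\[
X:=\{(x,y)\in\re^p\times\re^q:\ x^Tx=y^Ty=1\}.
\]

\subsection{Positive maps and separable matrices}

A linear map $\Phi:\mc{S}^p\to\mc{S}^q$ corresponds to the bi-quadratic form $B(x,y)=y^T\Phi(xx^T)y$. The map is {\it positive} when the minimum $b_{min}(B)$ of $B$ on $X$ is nonnegative (cf.~\cite{C75}). Dually, $A\in\mathscr{K}^{p,q}$ is {\it separable} when it is a sum of matrices $(xx^T)\otimes(yy^T)$.

Both properties can be tested by Lasserre's hierarchy \cite{Las01}. Let $V_k$ be the space of functions on $X$ given by polynomials of degree at most $k$, and let $\Sig_k$ be the cone of sums of squares (SOS) of elements of $V_k$. For $k\ge2$, the number
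\[
\beta_k(B):=\sup\{\gamma:\ B-\gamma\in\Sig_k\}
\]
is a lower bound for $b_{min}(B)$. We call this the {\it symmetric hierarchy}. Its dual is the real, two-sided form of the separability test of Doherty, Parrilo and Spedalieri (DPS) \cite{DPS04}.

\subsection{Sign constraints}

Neither problem changes when $x$ or $y$ is replaced by its negative. Nie and Zhang \cite{NZ16} therefore impose the {\it sign constraints}
\begin{equation}\label{signs}
\mathbf{1}_p^Tx\ge0,\qquad \mathbf{1}_q^Ty\ge0,
\end{equation}
where $\mathbf{1}$ is the all-ones vector. This gives the cones and bounds
\[
\mc{Q}_k:=\Sig_k+(\mathbf{1}_p^Tx)\Sig_{k-1}+(\mathbf{1}_q^Ty)\Sig_{k-1},
\qquad
\beta_k^+(B):=\sup\{\gamma:\ B-\gamma\in\mc{Q}_k\},
\]
with $\beta_k\le\beta_k^+\le b_{min}$. Their separability test \cite[Algorithm~4.2]{NZ16} works with the dual cone of $\mc{Q}_k$, starting from $k=3$. Their test for positive maps adds the optimality equations of $B$ as well. We leave those equations out, in order to isolate the effect of \eqref{signs}.

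The reasons given in \cite{NZ16} for \eqref{signs} are computational: there are fewer minimizers, flatness is easier to detect, and decompositions may be shorter. Our question is the following.
\begin{quote}
{\it Do the sign constraints make the relaxations stronger? If so, can one make up for their absence by raising the order?}
\end{quote}
One may expect that they gain very little, since a measure on $X$ can be folded onto the region \eqref{signs} without changing its bi-quadratic moments.

\subsection{Contributions}

We answer the question for all $p$ and $q$. If $\min(p,q)\le2$, then $\beta_2=b_{min}$ by Calder\'on's theorem \cite{Cal73}, so nothing is gained. In the other dimensions we prove the following.
\begin{itemize}
\item If $\min(p,q)\ge3$, then for {\it every} $k$ there is a form $B$ with
$\beta_k(B)<\beta_3^+(B)=b_{min}(B)$ (Theorem~\ref{thm:three}).
Consequently, the first iteration of the Nie--Zhang algorithm rejects matrices that pass any prescribed level of the DPS test (Theorem~\ref{thm:sep}).

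\item A {\it single} form $B$ works for all $k$ if and only if $\min(p,q)\ge4$ (Theorem~\ref{thm:four}). So a sign constraint can turn a hierarchy without finite convergence into one that is exact at order three.

\item For fixed $p,q\ge3$, the largest value of $\beta_3^+-\beta_k$ on normalized forms has order $k^{-4}$. This is the order of the entire error $b_{min}-\beta_k$. For $p\ge5$ and $q\ge4$, a single form attains it (Theorem~\ref{thm:five}).

\item For each fixed $r$, the gain $\beta_r^+-\beta_k$ on normalized forms is $O(k^{-3}\log^3k)$, with a constant independent of $p$ and $q$ (Theorem~\ref{thm:free}). So, at a fixed accuracy, the number of levels saved is bounded independently of the dimensions.
\end{itemize}

The symmetric hierarchy itself is well studied. It converges finitely for generic $B$ (cf.~\cite{HMS25}), and for all $B$ when $\min(p,q)\le3$, by a theorem of Dritschel et al.~\cite{DKMV26}. The ``only if'' part of the second item comes from that theorem. Witnesses that escape every DPS level appear in \cite{GNP25}. The sharp rate $k^{-4}$ for SOS hierarchies was found in \cite{Blo26,ZG26}, and for the two-sided DPS test by Zeiss and Berta \cite{ZB26}, whose upper bound we use. These works compare a relaxation with the true minimum. We show that the same lower bound holds against one fixed semidefinite program, which differs from the third symmetric relaxation only by \eqref{signs}.

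There is also earlier work on redundant constraints. Harrow et al.~\cite{HNW17} strengthen the DPS hierarchy by optimality equations. As in \cite{NZ16}, these depend on the objective, while \eqref{signs} does not. Verdugo et al.~\cite{VVW20} show that breaking the permutation symmetry of a scheduling problem greatly lowers the SOS degree needed to approximate it. In their setting, the group and the number of variables grow. Our examples break one symmetry of order two, in fixed dimension. We know of no earlier result of this kind.

Section~\ref{sc:pre} collects the background. Section~\ref{sc:maps} constructs the positive maps, and Section~\ref{sc:free} proves the dimension-free bound. Section~\ref{sc:sep} draws the consequences for separable matrices.

\section{Preliminaries}\label{sc:pre}

\noindent{\bf Notation}
The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated. The Euclidean norm is $|\cdot|$. For a bi-quadratic form $B$, let $\|B\|$ be the least spectral norm of a symmetric matrix $H$ with $B=(x\otimes y)^TH(x\otimes y)$. Thus $\|B\|\pm B\in\Sig_2$.

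Orthogonal changes of $x$ and of $y$ preserve $\Sig_k$ and $\|B\|$. We make such a change once and for all, so that \eqref{signs} becomes $x_1\ge0$, $y_1\ge0$ and
\[
\mc{Q}_k=\Sig_k+x_1\Sig_{k-1}+y_1\Sig_{k-1}.
\]

\subsection{Sums of squares and moments}

If $a$ is any coordinate $x_i$ or $y_j$, then
\begin{equation}\label{basic}
1-a^2\in\Sig_1,\qquad 2(1\pm a)=(1\pm a)^2+(1-a^2)\in\Sig_1 .
\end{equation}
By telescoping, $1-m^2\in\Sig_k$ for each monomial $m$ of degree at most $k$. Hence $1\pm mm'\in\Sig_k$ for any two such monomials, and $1$ is an interior point of $\Sig_k$ in $V_{2k}$. The cone $\Sig_k$ is closed: in an $L^2(X)$-orthonormal basis of $V_k$, the trace of a Gram matrix of $\sig$ is the integral of $\sig$.

Let $\mathscr{D}_k$ (resp., $\mathscr{D}_k^+$) be the set of matrices
\[
A=L\big((xx^T)\otimes(yy^T)\big),
\]
where $L$ is a linear functional on $V_{2k}$ with $L(1)=1$ that is nonnegative on $\Sig_k$ (resp., $\mc{Q}_k$). Write $\langle B,A\rangle:=L(B)$. Since $1$ is an interior point, these sets are compact and convex, and
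\begin{equation}\label{dual}
\beta_k(B)=\min_{A\in\mathscr{D}_k}\langle B,A\rangle,\qquad
\beta_k^+(B)=\min_{A\in\mathscr{D}_k^+}\langle B,A\rangle .
\end{equation}
Division by $x^Tx-1$ and $y^Ty-1$ shows that a polynomial of degree at most $2k$ vanishing on $X$ lies in the degree $2k$ truncation of their ideal. So a matrix of trace one is in $\mathscr{D}_k^+$ exactly when the $k$th relaxation in \cite[Algorithm~4.2]{NZ16} is feasible for it.

A state on $\mathbb{C}^p\otimes\mathbb{C}^q$ {\it passes level $n$ of the DPS test} if it has an extension to $n$ copies of each factor that is supported on the product of the symmetric subspaces and remains positive semidefinite under all partial transposes. Every $A\in\mathscr{D}_{2n}$ passes level $n$, by the extension $L\big((xx^T)^{\otimes n}\otimes(yy^T)^{\otimes n}\big)$.

\begin{prop}\label{pr:known}
Let $B$ be a bi-quadratic form.
\begin{itemize}
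\item[(i)] If $\min(p,q)\le2$, then $\beta_2(B)=b_{min}(B)$.
\item[(ii)] If $\min(p,q)=3$, then $\beta_k(B)=b_{min}(B)$ for some $k$.
\item[(iii)] For all $p,q$ and $k\ge2$, we have $b_{min}(B)-\beta_k(B)\le C_{p,q}\|B\|k^{-4}$.
\end{itemize}
\end{prop}
\begin{proof}
(i) In these dimensions, every nonnegative bi-quadratic form is a sum of squares of bilinear forms \cite{Cal73}.

(ii) By \cite[Theorem~3.1]{DKMV26}, a positive semidefinite polynomial matrix on a nonsingular irreducible affine surface with compact real locus is a sum of hermitian squares. If $p=3$, apply this to $\Phi(xx^T)-b_{min}(B)I_q$ on the $2$-sphere. The case $q=3$ is symmetric.

(iii) By \cite[Theorem~1]{ZB26}, a state passing level $n$ is within $C_{p,q}n^{-4}$, in trace norm, of a mixture of complex product states. Represent $B$ by a matrix $H\in\mathscr{K}^{p,q}$. The pairing of $H$ with $uu^*\otimes vv^*$ equals its pairing with $\mathrm{Re}(uu^*)\otimes\mathrm{Re}(vv^*)$, which is at least $b_{min}(B)$ for unit vectors $u,v$. Now take $n=\lfloor k/2\rfloor$ and use \eqref{dual}.
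\end{proof}

\subsection{A local obstruction}

Our lower bounds come from magnifying a neighborhood of a point until a polynomial that is not SOS appears. This idea underlies Delzell's bad points \cite{Del80} and Reznick's theorem on uniform denominators \cite{Rez05}. Quantitative versions are in \cite{Blo26,ZB26,ZG26}. We prove the version that we need.

\begin{lemma}\label{lm:local}
Let $M>0$, and let $F\in\re[t_1,\ldots,t_n]$ have degree at most $4$ and not be SOS. Then there is $\tau\in(0,1]$ such that no finite sum $G(t)=\sum_\omega g_\omega e^{\sqrt{-1}\,\omega^Tt}$, with values in a real Euclidean space and all $\omega\in[-\tau,\tau]^n$, satisfies both
\[
|G(t)|^2\le M(1+|t|)^4\ \ (t\in\re^n),\qquad
\big||G(t)|^2-F(t)\big|\le\tau\ \ (|t|\le1).
\]
\end{lemma}
\begin{proof}
Fix a Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-1,1]^n$. For $G$ as above,
\[
\partial^\alpha G(t)=\tau^{|\alpha|}\int G(t-s/\tau)\,\partial^\alpha\psi(s)\,\mathtt{d}s .
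\]
The growth bound shows that all third derivatives of $G$ are $O(\tau)$ on the unit ball, with constants depending only on $n$ and $M$. Let $G_2$ be the quadratic Taylor polynomial of $G$ at $0$. Then $|G_2|^2-F=O(\tau)$ on the unit ball. The cone of SOS polynomials of degree at most $4$ is closed and does not contain $F$, so this is impossible for small $\tau$.
\end{proof}

We apply the lemma in spherical coordinates. For $\theta\in\re^n$, put
\[
\mathsf{s}_i(\theta):=\sin\theta_i\prod_{j<i}\cos\theta_j,\qquad
\mathsf{c}(\theta):=\prod_{j\le n}\cos\theta_j .
\]
Then $(\mathsf{s}(\theta),\mathsf{c}(\theta))$ is a unit vector and $|\mathsf{s}(\theta)|\le|\theta|$. Near the origin, $\mathsf{s}_i=\theta_i(1+O(|\theta|^2))$ and $\mathsf{c}=1+O(|\theta|^2)$.

\section{Positive maps certified by a sign constraint}\label{sc:maps}

This section constructs forms that belong to $\mc{Q}_3$ and are hard for the symmetric hierarchy. Only the constraint $x_1\ge0$ is used. A bi-quadratic form in $\mc{Q}_3$ is nonnegative on all of $X$, by its symmetry. If it also has a zero on $X$, then $\beta_3^+=b_{min}=0$.

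\subsection{A certificate of order three}

On the half sphere $x_1\ge0$, the product $x_1x_2$ has the sign of $x_2$. This lets us join two certificates that are valid for opposite signs of $x_1x_2$.

\begin{lemma}\label{lm:glue}
Suppose that $B=S_++x_1x_2P_+=S_--x_1x_2P_-$, where $S_\pm$ are sums of squares of bilinear forms and $P_\pm$ are nonnegative quadratic forms in $y$. Then
\[
\widehat B:=B+\tfrac12(x^Tx-x_2^2)(P_++P_-)\in\mc{Q}_3 .
\]
\end{lemma}
\begin{proof}
Let $\alpha_\pm=(1\pm x_2)/2$. Then $\alpha_++\alpha_-=1$ and $\pm x_2\alpha_\pm=\alpha_\pm-(1-x_2^2)/2$. Averaging the two expressions for $B$ with the weights $\alpha_\pm$ gives, on $X$,
\[
\widehat B=\alpha_+S_++\alpha_-S_-+\tfrac12(1-x_1)(1-x_2^2)(P_++P_-)
+x_1(\alpha_+P_++\alpha_-P_-).
\]
By \eqref{basic}, this lies in $\Sig_3+x_1\Sig_2$.
\end{proof}

For $a,b\in\re^3$, consider the forms
\begin{align*}
\Gamma(a,b)&:=(a_1b_1-a_2b_2)^2+(a_1b_2-a_2b_1)^2
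+a_2^2b_3^2+a_3^2b_2^2+a_3^2b_3^2-2a_1a_3b_2b_3,\\
\Gamma_\pm(a,b)&:=(a_3b_3-a_1b_2\pm a_2b_2)^2+(a_2b_3\mp a_3b_2)^2+b_1^2(a_1\mp a_2)^2 .
\end{align*}
Expanding the squares gives
\begin{equation}\label{Gamma}
\Gamma=\Gamma_++2a_1a_2(b_1-b_2)^2=\Gamma_--2a_1a_2(b_1+b_2)^2 .
\end{equation}
This identity was suggested by the way forms of Motzkin type become SOS when variables are replaced by their powers (cf.~\cite{Rez89}).

\begin{lemma}\label{lm:notsos}
For $0\le\mu<1/24$, the quartic form
\[
H_\mu(t):=\Gamma(t_1,t_2,t_3;\,t_1,t_2,t_4)
+\mu\big(t_1^4+t_2^4+2(t_1^2+t_2^2+t_3^2)(t_1^2+t_2^2)\big)
\]
is not SOS. The polynomial $F(t):=\Gamma(t_1,1,t_2;\,t_3,1,t_4)$ is not SOS either.
\end{lemma}
\begin{proof}
We have $H_0=(t_1^2-t_2^2)^2+t_2^2t_3^2+t_2^2t_4^2+t_3^2t_4^2-2t_1t_2t_3t_4$.
The monomials $t_3^4$, $t_4^4$, $t_1^2t_4^2$ do not occur in $H_\mu$. So each $g=\sum_{i\le j}g_{ij}t_it_j$ in an SOS decomposition has $g_{33}=g_{44}=g_{14}=0$. Let $L$ be the functional with the value $1$ on $t_1^4$, $t_2^4$, $t_1^2t_2^2$, $t_3^2t_4^2$, $t_1t_2t_3t_4$, the value $3$ on $t_1^2t_3^2$, the value $1/3$ on $t_2^2t_4^2$, and the value $0$ on the other monomials. For such $g$,
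\[
L(g^2)=(g_{11}+g_{22})^2+(g_{12}+g_{34})^2+\tfrac13(3g_{13}+g_{24})^2\ge0 .
\]
But $L(H_\mu)=-2/3+16\mu<0$.

If $F$ were SOS, the squared polynomials would be affine in $(t_1,t_2)$ and in $(t_3,t_4)$. After homogenizing, $\Gamma$ and hence $H_0$ would be SOS.
\end{proof}

\subsection{Saving arbitrarily many levels}

First, we let the form depend on the order $k$. For $p,q\ge3$ and $0<\eps\le1$, define
\[
B_\eps(x,y):=\Gamma(x_1,\eps x_2,x_3;\,y_1,\eps y_2,y_3)+2\eps(x^Tx-x_2^2)(y_1^2+\eps^2y_2^2).
\]
The norm $\|B_\eps\|$ is bounded by an absolute constant.

\begin{theorem}\label{thm:three}
Let $p,q\ge3$.
\begin{itemize}
\item[(i)] For all $\eps\in(0,1]$, we have $\beta_3^+(B_\eps)=b_{min}(B_\eps)=0$.
\item[(ii)] There are absolute constants $c,\kappa>0$ such that $\beta_k(B_{\kappa/k})\le-ck^{-4}$ for all $k\ge2$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By \eqref{Gamma}, Lemma~\ref{lm:glue} applies with $P_\pm=2\eps(y_1\mp\eps y_2)^2$. It gives $B_\eps\in\mc{Q}_3$. The form vanishes at the point of $X$ with $x_1=y_3=1$.

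(ii) Suppose that $B_\eps+\eta=|g|^2$ on $X$, where $0\le\eta\le\eps^4$ and $g$ is a vector with entries in $V_k$. For $t\in\re^4$, put
\begin{align*}
(x_1,x_3)&=\mathsf{s}(\eps t_1,\eps t_2),& x_2&=\mathsf{c}(\eps t_1,\eps t_2),\\
(y_1,y_3)&=\mathsf{s}(\eps t_3,\eps t_4),& y_2&=\mathsf{c}(\eps t_3,\eps t_4),
\end{align*}
and set the other coordinates to zero. The frequencies of $G(t):=\eps^{-2}g(x,y)$ lie in $[-k\eps,k\eps]^4$. With $a=(x_1/\eps,x_2,x_3/\eps)$ and $b=(y_1/\eps,y_2,y_3/\eps)$, we get
\[
|G(t)|^2=\Gamma(a,b)+2\eps(a_1^2+a_3^2)(b_1^2+b_2^2)+\eta\eps^{-4}.
\]
Since $|a|,|b|\le1+|t|$, this is at most $M(1+|t|)^4$ for an absolute $M$. On the unit ball it equals $F(t)+O(\eps)+\eta\eps^{-4}$, with $F$ as in Lemma~\ref{lm:notsos}.

Let $\tau$ be given by Lemma~\ref{lm:local}. Take $\eps=\kappa/k$, where $\kappa\le\tau$ is so small that the term $O(\eps)$ is at most $\tau/2$ in absolute value. Then $\eta=\tau\eps^4/2$ is impossible. Hence $\beta_k(B_\eps)\le-\tau\eps^4/2$.
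\end{proof}

\subsection{Finite convergence}

Second, we ask for one form that works for all $k$.

\begin{theorem}\label{thm:four}
The following are equivalent:
\begin{itemize}
\item[(i)] There is a positive map $\mc{S}^p\to\mc{S}^q$ whose form $B$ satisfies $\beta_3^+(B)=b_{min}(B)$ and $\beta_k(B)<b_{min}(B)$ for all $k$.
\item[(ii)] $\min(p,q)\ge4$.
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:known}, (i) implies (ii). Let $p,q\ge4$, and let $\mc{E}$ consist of the bilinear forms
\begin{gather*}
e_1=x_2y_1-x_1y_2-x_3y_3,\qquad e_2=x_2y_1-x_4y_4,\qquad e_3=x_3y_2-x_2y_3,\\
x_1y_j\quad(j\ne2),\qquad x_iy_1\quad(i\ge4).
\end{gather*}
We show that (i) holds for
\[
B:=D+M\sum_{e\in\mc{E}}e^2,\qquad D:=x_1^2y_1y_2,
\]
when $M$ is large. This form vanishes at the point of $X$ with $x_2=y_2=1$.

\smallskip
{\it Step 1: $B\in\mc{Q}_3$.}
Let $\mc{J}$ be the span of the products $ae$, where $e\in\mc{E}$ and $a$ is $1$ or a coordinate. Write $f\approx g$ if, on $X$, the difference $f-g$ is a sum of products of two elements of $\mc{J}$. By \eqref{basic},
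\[
e^2+e'^2\pm2(ae)(a'e')=(ae\pm a'e')^2+(1-a^2)e^2+(1-a'^2)e'^2\in\Sig_3 .
\]
So $f\approx0$ implies $f+M\sum e^2\in\Sig_3$ for large $M$. It therefore suffices to prove
\begin{equation}\label{Dcert}
D\approx x_1\big((1+x_2)x_1^2+x_3^2y_3^2\big),
\end{equation}
because the right side is in $x_1\Sig_2$.

The space $\mc{J}$ contains
\begin{align*}
\phi&:=x_1^2y_2=x_2(x_1y_1)-x_3(x_1y_3)-x_1e_1,\\
\psi&:=x_1x_3y_2=x_1e_3+x_2(x_1y_3).
\end{align*}
Let $a\in\{1,x_2\}$. Using $x_2y_1=e_1+x_3y_3+x_1y_2$ and $y^Ty=1$, we get
\[
ax_2D=\phi\cdot ae_1+\psi\cdot a(x_1y_3)+ax_1^3-\sum_{j\ne2}a(x_1y_j)\cdot x_1(x_1y_j)
\approx ax_1^3 .
\]
Using $x^Tx=1$, we get
\[
(1-x_2^2)D=\psi\cdot x_3(x_1y_1)+\sum_{i\ne2,3}\phi\cdot x_i(x_iy_1)\approx0 .
\]
Thus $D\approx x_2x_1^3$ and $x_2D\approx x_1^3$. Finally, the identities
\begin{align*}
x_1x_3^2y_3^2&=x_2\,x_1x_3y_1y_3-\psi\cdot(x_1y_3)-x_3(x_1y_3)\cdot e_1,\\
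D+x_1x_3y_1y_3&=(x_1y_1)(e_2-e_1)+(x_1y_4)(x_4y_1)
\end{align*}
give $-x_2D\approx x_1x_3^2y_3^2$. Adding the three relations for $D$, $x_2D$ and $-x_2D$ yields \eqref{Dcert}. Hence $\beta_3^+(B)=b_{min}(B)=0$.

\smallskip
{\it Step 2: $\beta_k(B)<0$ for all $k$.}
Otherwise $B\in\Sig_k$, since $\Sig_k$ is closed. For new variables $t,u,v$, put
\[
m=uv,\quad \ell=uv-t^2,\quad
\tilde x=(\ell,1,t,u,0,\ldots,0),\quad \tilde y=(m,1,t,v,0,\ldots,0).
\]
The forms $e_1,e_2,e_3$ vanish at $(\tilde x,\tilde y)$. So $B(\tilde x,\tilde y)=W+M\ell^2m^2$, where $W$ is the sextic form
\[
W=\ell^2m+M(\ell^2t^2+\ell^2v^2+m^2u^2).
\]
The function $B(\tilde x/|\tilde x|,\tilde y/|\tilde y|)$ is a sum of squares of analytic functions of $(t,u,v)$. Its lowest order term at the origin is $W$, so $W=\sum g_i^2$ for some cubic forms $g_i$.

The Newton polygon of $W$ in $(u,v)$ has the vertices $(0,0)$, $(0,2)$, $(2,4)$, $(4,2)$. Hence each $g_i$ is a combination of $t^2v$, $uv^2$, $t^3$, $tuv$, $u^2v$. Give $t,u,v$ the weights $0,-1,1$. The weight $2$ part of $W$ is $M(\ell v)^2$, so the weight $1$ part of each $g_i$ is a multiple of $\ell v$. We can thus write
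\[
g_i=a_i\,\ell v+(b_i\ell+c_im)t+d_i\,mu
\]
with real coefficients. Comparing the parts of weight $0$ gives
\[
\ell^2m+M\ell^2t^2=t^2\sum_i(b_i\ell+c_im)^2+2\ell m^2\sum_ia_id_i .
\]
At $t=0$ we have $\ell=m$, so $2\sum a_id_i=1$. Since $\ell^2m-\ell m^2=-\ell mt^2$, it follows that
\[
M\ell^2-\ell m=\sum_i(b_i\ell+c_im)^2 .
\]
The forms $\ell,m$ are algebraically independent, and the left side is an indefinite quadratic form in them. This is a contradiction.
\end{proof}

\subsection{The slowest rate}

Third, with one more variable, the symmetric hierarchy can be as slow on a single form as Proposition~\ref{pr:known}(iii) allows.

\begin{theorem}\label{thm:five}
If $p\ge5$ and $q\ge4$, there are a form $B$ and a constant $c>0$ such that $\beta_3^+(B)=b_{min}(B)=0$ and $\beta_k(B)\le-ck^{-4}$ for all $k\ge2$.
\end{theorem}
\begin{proof}
Put $a=(x_3,x_4,x_5)$, $b=(y_1,y_2,y_3)$ and $\lmd=x_1/25$. For $i=1,2$, let
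\[
e_i=a_{3-i}b_i-\lmd y_4,\qquad f_i=a_iy_4-x_2b_i,
\]
so that $a_ib_ie_i+\lmd b_if_i=(a_1a_2-\lmd x_2)b_i^2$. Define
\[
S_\pm=\Gamma_\pm(a,b)+\sum_{i=1}^2\Big((5e_i\pm a_ib_i/5)^2+(f_i\pm\lmd b_i)^2\Big).
\]
By \eqref{Gamma}, $S_+-S_-=-4\lmd x_2(b_1^2+b_2^2)$. So the two forms $S_\pm\pm2\lmd x_2(b_1\mp b_2)^2$ are equal. Writing them as their average, we see from Lemma~\ref{lm:glue} that $\mc{Q}_3$ contains
\begin{align*}
B:={}&\Gamma(a,b)+4(a_1a_2-\lmd x_2)b_1b_2+\tfrac2{25}(x^Tx-x_2^2)(b_1^2+b_2^2)\\
&+\sum_{i=1}^2\Big(25e_i^2+\tfrac1{25}a_i^2b_i^2+f_i^2+\lmd^2b_i^2\Big).
\end{align*}
This form vanishes at the point of $X$ with $x_2=y_4=1$.

For $\theta\in\re^5$, let $\Psi(\theta)$ be the value of $B$ at the point
\begin{align*}
(a,x_1)&=\mathsf{s}(\theta_1,\theta_2,\theta_3,\theta_5),&
x_2&=\mathsf{c}(\theta_1,\theta_2,\theta_3,\theta_5),\\
b&=\mathsf{s}(\theta_1,\theta_2,\theta_4),&
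y_4&=\mathsf{c}(\theta_1,\theta_2,\theta_4),
\end{align*}
whose other coordinates are zero. Give $\theta_5$ the weight $2$ and the other angles the weight $1$. The Taylor series of $f_i$ and $\lmd b_i$ have only terms of weight at least $3$. So that of $\Psi$ begins in weight $4$, with the polynomial
\[
F_1=H_{1/25}(\theta_1,\ldots,\theta_4)+4\theta_1\theta_2d+50d^2,\qquad
d=\theta_1\theta_2-\theta_5/25 .
\]
The substitution $\theta_5=25\theta_1\theta_2$ and Lemma~\ref{lm:notsos} show that $F_1$ is not SOS. As $\Psi$ is bounded, we also have $\Psi\le C(|\theta_1|+\cdots+|\theta_4|+|\theta_5|^{1/2})^4$ on $\re^5$.

Suppose that $B+\eta=|g|^2$, with $0\le\eta\le\eps^4\le1$ and the entries of $g$ in $V_k$. Let $G(t)$ be the value of $\eps^{-2}g$ at $\theta=(\eps t_1,\ldots,\eps t_4,\eps^2t_5)$. Its frequencies lie in $[-k\eps,k\eps]^5$, and $|G|^2\le C(1+|t|)^4$. On the unit ball, $|G|^2=F_1+O(\eps)+\eta\eps^{-4}$. We conclude by Lemma~\ref{lm:local}, with the same choice of $\eps$ and $\eta$ as in Theorem~\ref{thm:three}.
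\end{proof}

\section{A dimension-free bound}\label{sc:free}

The sign constraints cannot be removed exactly. This section shows that they can be removed approximately, at a cost independent of $p$ and $q$.

\begin{theorem}\label{thm:free}
For each $r\ge2$ there is a constant $C_r$ such that
\[
\beta_r^+(B)-\beta_k(B)\le C_r\|B\|\Big(\frac{\log k}{k}\Big)^3
\]
for all $p,q$, all bi-quadratic forms $B$, and all $k\ge2$.
\end{theorem}

By Proposition~\ref{pr:known}(i), we may assume $p,q\ge3$. In this section, $f\preceq g$ means that $g-f\in\Sig_N$ for an $N$ depending only on $r$. Such a relation may be multiplied by any $\sig\succeq0$.

\subsection{Bounding the multipliers}

\begin{lemma}\label{lm:bound}
Let $f=\sig_0+x_1\sig_1+y_1\sig_2$, with $\sig_0\in\Sig_r$ and $\sig_1,\sig_2\in\Sig_{r-1}$. If $2-f\in\Sig_2$, then $\sig_1+\sig_2\preceq C_r$.
\end{lemma}
\begin{proof}
Write $x=(x_1,x')$ and $\rho=|x'|$, so that $0\preceq\rho^2\preceq1$. We average over half of a great circle:
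\[
(Th)(x,y):=\frac{\rho^{2r}}{\pi}\int_{-\pi/2}^{\pi/2}
h\Big(\cos\theta,\ \frac{x'}{\rho}\sin\theta,\ y\Big)\,\mathtt{d}\theta\qquad(\rho>0).
\]
A polynomial $g$ of degree at most $r$ in $x$ can be written on $X$ as $\sum x_1^ig_{ij}(x',y)$, where $i\in\{0,1\}$, $0\le j\le r$, and $g_{ij}$ is homogeneous of degree $j$ in $x'$. For $e\in\{0,1\}$,
\[
T(x_1^eg^2)=\sum m^{(e)}_{ij,i'j'}\,\rho^{2r-j-j'}g_{ij}\,g_{i'j'} .
\]
Here $m^{(e)}$ is the Gram matrix of the functions $\cos^i\theta\sin^j\theta$ for the weight $\pi^{-1}\cos^e\theta$. It is positive definite, and its entries vanish unless $j\equiv j'\pmod 2$. The block with $r-j$ even is a positive definite form in the polynomials $\rho^{r-j}g_{ij}$. The other block is $\rho^2$ times such a form in the polynomials $\rho^{r-j-1}g_{ij}$. If the total degree of $g$ is bounded in terms of $r$, this and the Cauchy--Schwarz inequality give
\begin{equation}\label{Tbound}
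T(x_1^eg^2)\succeq c_r\sum_{i,j}\rho^{2(r-j)}g_{ij}^2\succeq\frac{c_r}{2r+2}\,\rho^{2r}g^2 .
\end{equation}
The polynomials squared in these certificates have no larger degree in $y$ than $g$.

Define $\tilde T$ and $\tilde\rho$ in the same way for $y$. The operator $T$ commutes with multiplication by $y_1$. Applying \eqref{Tbound} first in $x$ and then in $y$, we obtain
\[
c_r\,\rho^{2r}\tilde\rho^{2r}(\sig_1+\sig_2)\preceq\tilde TTf\preceq\tilde TT2
=2\rho^{2r}\tilde\rho^{2r}\preceq2 .
\]

It remains to remove the weights. Suppose that $w\sig\preceq C_r$, where $w=(1-x_1^2)^r$ and $\sig\succeq0$ is a sum of squares of polynomials of degree at most $r$ in $x$. Let $R_1,\ldots,R_{2r+3}$ be the rotations of the $(x_1,x_2)$-plane by the multiples of $2\pi/(2r+3)$, and put $w_j=w\circ R_j$. Then $0\preceq w_j\preceq1$ and $w_j\,(\sig\circ R_j)\preceq C_r$.

Let $J$ be a set of $2r+1$ indices. By trigonometric interpolation, there are constants $a_{J,j}$ with $g=\sum_{j\in J}a_{J,j}\,g\circ R_j$ for all $g$ of degree at most $r$ in $x$. Hence $\sig\preceq C_r\sum_{j\in J}\sig\circ R_j$. Multiplying by $w_J:=\prod_{j\in J}w_j$ gives $w_J\sig\preceq C_r$.

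At each point of the disk $x_1^2+x_2^2\le1$, at most two of the $w_j$ vanish. So the bivariate polynomial $\sum_Jw_J$, which depends only on $r$, is positive on the disk. By Putinar's theorem \cite{Put}, it equals $c_r+s_0+(1-x_1^2-x_2^2)s_1$ with SOS polynomials $s_0,s_1\in\re[x_1,x_2]$. Thus $\sum_Jw_J\succeq c_r$, and so $\sig\preceq C_r$. We apply this to $\sig=\tilde\rho^{2r}(\sig_1+\sig_2)$, and then repeat the argument in $y$.
\end{proof}

\subsection{Averaging four certificates}

A certificate in $\mc{Q}_r$ has four reflections, indexed by signs $s,t\in\{+,-\}$. We shall combine them with weights that depend on their multipliers. The weights are first built as analytic functions and then truncated; see \cite{ZG26} for the use of analytic sums of squares in degree bounds.

Regard $u,v\in[-1,1]$ and $P_{st},Q_{st}\in[0,1]$ as ten independent variables. For a function $E$ on this box, let $\|E\|_1$ be the sum of the absolute values of its coefficients in the tensor Chebyshev basis of the box. This norm is submultiplicative.

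\begin{lemma}\label{lm:weights}
For $0<\dt\le1/2$, there are polynomials $\lmd_{st}$ and $\Pi$, of degree at most $C\dt^{-1}\log(1/\dt)$, with the following properties. Each $\lmd_{st}$ is a square, $\Pi$ is a sum of squares multiplied by monomials in the $P_{st},Q_{st}$, and the polynomials
\[
E_0:=1-\sum_{s,t}\lmd_{st},\qquad
E_1:=\sum_{s,t}\lmd_{st}\,(suP_{st}+tvQ_{st})+\dt^3-\Pi
\]
satisfy $\|E_0\|_1\le\dt^3$ and $\|E_1\|_1\le\dt^3$.
\end{lemma}
\begin{proof}
Put $\eta=\dt^2$ and $z=\exp(\operatorname{arsinh}(u/\dt))$, so that $u=\dt(z-z^{-1})/2$. Define $\tilde z$ from $v$ in the same way. Call a function {\it admissible} if it is built from
\[
1,\quad\dt,\quad z,\quad\tilde z,\quad P_{st}+\eta,\quad Q_{st}+\eta
\]
by sums, products and quotients. Let $\mc{T}$ be the set of sums of terms $m\,a\,(b-b')^2$, where $m$ is a monomial in the $P_{st},Q_{st}$ and $a,b,b'$ are admissible. It is closed under sums and products. All the formulas below have a size independent of $\dt$.

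Suppose that $P_\pm\in\mc{T}$ and that $P_\pm+\eta$ are admissible. The functions
\[
Z=z(P_-+\eta)+z^{-1}(P_++\eta),\qquad
\mu_\pm=z^{\pm1}(P_\mp+\eta)/Z
\]
are admissible, and $\mu_++\mu_-=1$. Let
\[
\chi(z)=z^2-1+z^{-1}=z+(1+z^{-1})(z-1)^2.
\]
A direct calculation gives
\begin{multline}\label{elim}
u(\mu_+P_+-\mu_-P_-)+\frac{\dt^3}2\\
=\frac{\dt}{2Z}\Big((z-z^{-1})^2P_+P_-+\eta\chi(z)P_++\eta\chi(z^{-1})P_-+\eta^2(z+z^{-1})\Big)\in\mc{T}.
\end{multline}
For each $t$, apply this to the pair $P_{+t},P_{-t}$, and call the weights $\mu_{st}$. Then $Q_t:=\sum_s\mu_{st}Q_{st}$ is in $\mc{T}$, and $Q_t+\eta=\sum_s\mu_{st}(Q_{st}+\eta)$ is admissible. Apply \eqref{elim} again, with $v,\tilde z,Q_\pm$ in place of $u,z,P_\pm$, and call the weights $\nu_t$. The admissible functions $\Lambda_{st}=\nu_t\mu_{st}$ satisfy
\begin{equation}\label{exact}
\sum_{s,t}\Lambda_{st}=1,\qquad
\sum_{s,t}\Lambda_{st}\,(suP_{st}+tvQ_{st})+\dt^3\in\mc{T}.
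\end{equation}

Now introduce one angle $\varphi$ for each variable, writing $u,v$ as $\cos\varphi$ and $P_{st},Q_{st}$ as $\cos^2(\varphi/2)$. Let the angles be complex, with $|\mathrm{Im}\,\varphi|\le c\dt$. Then $\cos\varphi$ and $\cos(\varphi/2)$ differ by $O(c\dt)$ from their values at $\mathrm{Re}\,\varphi$. So each of $z,\tilde z,P_{st}+\eta,Q_{st}+\eta$ equals its value at the real parts times $1+O(c)$. For $z$ and $\tilde z$, we use here that $\operatorname{arsinh}$ has a bounded derivative on the strip $|\mathrm{Im}\,\zeta|\le1/2$. This property passes to sums, products and quotients, since the values at real angles are positive. Those values lie between $\dt^{C}$ and $\dt^{-C}$.

Thus, for a small absolute $c$, each admissible function occurring in \eqref{exact} has a holomorphic square root on this region. So we can write each $\Lambda_{st}$ as $F^2$, and the element of $\mc{T}$ in \eqref{exact} as a sum of terms $mF^2$. There are boundedly many functions $F$, and each is holomorphic and bounded by $\dt^{-C}$. The Chebyshev coefficients of $F$ of total degree $n$ are then $O(\dt^{-C}e^{-c\dt n})$. Hence $\|F\|_1\le\dt^{-C}$, after enlarging $C$. Moreover, truncation at degree $C'\dt^{-1}\log(1/\dt)$ changes $F$ in this norm by less than any prescribed power of $\dt$, if $C'$ is large. Replacing each $F$ by its truncation gives $\lmd_{st}$ and $\Pi$.
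\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $\|B\|=1$. It suffices to consider $\gamma\in[-1,1]$ with $B-\gamma\in\mc{Q}_r$. Then $2\pm(B-\gamma)\in\Sig_2$. Let $K\ge2$ be a constant as in Lemma~\ref{lm:bound}, and put $f=(B-\gamma)/K$. Since $f$ is even in $x$ and in $y$, reflecting its certificate gives
\[
f=\sig_{st}+sx_1P_{st}+ty_1Q_{st},\qquad
\sig_{st}\succeq0,\quad 0\preceq P_{st}\preceq1,\quad 0\preceq Q_{st}\preceq1 .
\]
Substitute these functions, with $u=x_1$ and $v=y_1$, in Lemma~\ref{lm:weights}. We get
\begin{equation}\label{final}
f+3\dt^3=\sum_{s,t}\lmd_{st}\sig_{st}+\Pi+(\dt^3+E_1)+(\dt^3+E_0f).
\end{equation}
We claim that each term on the right is in $\Sig_N$, for some $N\le C_r\dt^{-1}\log(1/\dt)$. This is clear for the first two.

Each of the functions $\xi=x_1,\,y_1,\,2P_{st}-1,\,2Q_{st}-1$ satisfies $1-\xi^2\succeq0$. The Chebyshev polynomials obey $1-T_j(\xi)^2=(1-\xi^2)U_{j-1}(\xi)^2$. By telescoping, $1-\Theta^2\in\Sig_N$ for each tensor Chebyshev polynomial $\Theta$ occurring in $E_0$ or $E_1$. So $1\pm\Theta\in\Sig_N$, as in \eqref{basic}, and hence $\dt^3\pm E_i\in\Sig_N$. For the last term, we use $1\pm f\in\Sig_2$ and
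\[
2(\dt^3+E_0f)=(\dt^3+E_0)(1+f)+(\dt^3-E_0)(1-f),
\]
and increase $N$ by $2$. This proves the claim.

By \eqref{final}, $\beta_N(B)\ge\gamma-3K\dt^3$. For large $k$, the choice $\dt=C_r(\log k)/k$ gives $N\le k$ and the stated bound. For the remaining $k$, enlarge the constant and use $\beta_r^+(B)-\beta_k(B)\le2$.
\end{proof}

\section{Consequences for separable matrices}\label{sc:sep}

\subsection{A comparison of the two tests}

Let $\|\cdot\|_{tr}$ be the trace norm. The quantity
\[
\Delta_{r,k}:=\max_{A\in\mathscr{D}_k}\ \min_{A'\in\mathscr{D}_r^+}\|A-A'\|_{tr}
\]
measures how far a matrix accepted by the $k$th symmetric relaxation can be from those accepted by the $r$th Nie--Zhang relaxation.

\begin{theorem}\label{thm:sep}
Let $r\ge3$ and $k\ge2$.
\begin{itemize}
\item[(i)] If $\min(p,q)\le2$, then $\Delta_{r,k}=0$.
\item[(ii)] If $\min(p,q)\ge3$, then
\[
\frac{c}{k^4}\le\Delta_{r,k}\le\min\Big\{\frac{C_{p,q}}{k^4},\ \frac{C_r\log^3k}{k^3}\Big\}.
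\]
\item[(iii)] If $\min(p,q)\ge3$, then for every $n$ there is a nonempty, relatively open set of trace one matrices in $\mathscr{K}^{p,q}$ that pass level $n$ of the DPS test, and that Algorithm~4.2 of \cite{NZ16} proves to be nonseparable in its first iteration.
\end{itemize}
\end{theorem}
\begin{proof}
The trace norm is dual to the spectral norm. So the minimax theorem and \eqref{dual} give
\[
\Delta_{r,k}=\max_{\|B\|\le1}\big(\beta_r^+(B)-\beta_k(B)\big).
\]
Since $\beta_3^+\le\beta_r^+\le b_{min}$, items (i) and (ii) follow from Proposition~\ref{pr:known} and Theorems~\ref{thm:three} and~\ref{thm:free}.

By (ii), $\mathscr{D}_{2n}$ is not contained in the closed set $\mathscr{D}_3^+$. The convex set $\mathscr{D}_{2n}$ contains all separable matrices of trace one, so it has nonempty interior in the trace one hyperplane (cf.~\cite[Proposition~2.1]{NZ16}). Therefore $\mathscr{D}_{2n}\setminus\mathscr{D}_3^+$ has nonempty interior there. This proves (iii).
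\end{proof}

\subsection{Remarks}

The strength of a sign constraint has a short explanation. Suppose that an even function $f$ equals $\sig_0+x_1\sig_1$, and let a bar denote the substitution $x\mapsto-x$. Then also $f=\bar\sig_0-x_1\bar\sig_1$, and hence
\[
(\sig_1+\bar\sig_1)f=\sig_0\bar\sig_1+\bar\sig_0\sig_1 .
\]
This is a certificate with a denominator that the semidefinite program chooses. The symmetric hierarchy has only the fixed denominators $(x^Tx)^i(y^Ty)^j$.

Our examples are adapted to the hyperplane $\mathbf{1}_p^Tx=0$, and we make no claim about the gain on typical inputs. Theorem~\ref{thm:sep} gives the exact order of $\Delta_{r,k}$ in each fixed dimension. For the supremum over all $p,q$, it places the exponent between $3$ and $4$. We do not know its exact value.

\end{document}
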